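\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Oo}{\mathrm O}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Elead}{E_{\mathrm{lead}}}
\newcommand{\Ebil}{E_{\mathrm{bil}}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newcommand{\tw}[1]{\lVert #1\rVert_2}
\newcommand{\ii}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\tr}{tr}
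\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{\bfseries The Nuclear-Norm Floor for Quantized Matrix Products:\\
A Short Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error caused by rounding the factors of a product \(C=AB\) depends on
the bases in which the factors are written.  Sao, Miniskar, Valero-Lara,
Teranishi, and Seal showed that, under dithered scalar quantization, the
leading expected squared error is at least \((c_A+c_B)\nuc{AB}^2/K\), where
\(K\) is the inner dimension and \(c_A,c_B\) are the noise constants.  They
also showed that this floor is the infimum over all inner bases and outer
rotations when a Hadamard matrix of order \(K\) exists, and that it is
always within a factor of two of the infimum.  We give a simpler proof of
this characterization, for factors of any shape and rank.  One column
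elimination on \(A\) forces a complementary block form on \(B\), and a
diagonal scaling then shrinks the blocks that do not contribute to the
product.  This step replaces Gram-matrix balancing, regularization, a
compactness argument, and an analysis of equality cases.  It also handles
the problem without outer rotations.  There, one averaging argument gives
the factor \(4\log(2K)\), with deterministic sign selection for every \(K\)
and no dependence on the outer dimensions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A low-precision matrix multiplier rounds \(A\in\R^{m\times K}\) and
\(B\in\R^{K\times n}\) before it forms \(C=AB\).  Each row of \(A\) and
each column of \(B\) receives a grid whose step is proportional to its
largest absolute entry, called its \emph{range}.  Before rounding, one may
replace the factors by
\[
 \tA=U_LAT,\qquad \tB=T^{-1}BU_R,\qquad
 (U_L,T,U_R)\in\Oo(m)\times\GL(K)\times\Oo(n),
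\]
since the two outer rotations can be removed from the output.  Such a
triple is a \emph{gauge}.  How small can a gauge make the leading term
\(\Elead\) of the expected squared error?

Sao et al.\ \cite{sao} answered this question in terms of the nuclear norm
\(\nuc C\), the sum of the singular values of \(C\).  For \(H\in\Oo(K)\),
put \(L_H=K\max_{k,\ell}H_{k\ell}^2\).  Their main result
\cite[Theorems 4.1 and 6.1]{sao} states that, for every such \(H\),
\begin{equation}
 F\;\le\;\inf_{U_L,T,U_R}\Elead\;\le\;L_HF,
 \qquad\text{where}\quad F=\frac{c_A+c_B}{K}\nuc{AB}^2,
 \label{eq:main}
\end{equation}
and that a single gauge meets the upper bound when \(\rank C=K\).  A
normalized Hadamard matrix has \(L_H=1\), and the discrete cosine transform
(DCT) has \(L_H\le2\).  The lower bound is short.  Most of the work in the
original proof goes into the upper bound for \(\rank C<K\), where an
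optimal gauge need not exist.

A four-by-four instance shows how to treat that case directly.  Let
\(A=\diag(1,1,1,0)\) and \(B=\diag(1,1,0,1)\), so that \(F=c_A+c_B\).  The
given factors have \(\Elead=9F\).  Only \(A\) uses the third inner
coordinate, and only \(B\) uses the fourth, so each can be shrunk in one
factor at no cost to the other.  The matrix
\(T_\eps=\diag(1,1,\eps,\eps^{-1})\) produces the factors
\(\diag(1,1,\eps,0)\) and \(\diag(1,1,0,\eps)\).  Following it by a
Hadamard rotation gives \(\Elead=(1+\eps^2/2)^2F\), which tends to the
floor.  Every pair \((A,B)\) has the same three kinds of inner coordinates,
and column operations on \(A\) are enough to exhibit them.

The paper has two contributions.
\begin{enumerate}
 \item We prove \eqref{eq:main} with one explicit family of gauges that
 covers all ranks.  The whole upper bound consists of
 Lemma~\ref{lem:elim} and Theorem~\ref{thm:full}.  It uses one singular
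 value decomposition (SVD) and the extension of independent vectors to a
 basis.  The construction also shows exactly when the floor is attained at
 a Hadamard dimension.
 \item With the same family, we simplify the proof of the inner-only bound
 \(O(\log(K(m+n)))\,F\) of \cite[Corollary 6.4]{sao} and improve it to
 \(4\log(2K)\,F\).
\end{enumerate}

Section~\ref{sec:background} credits the ingredients, and
Section~\ref{sec:model} fixes the model.  Sections~\ref{sec:floor}
to~\ref{sec:full} prove \eqref{eq:main}.  Section~\ref{sec:inner} treats
the inner-only problem and is not needed for \eqref{eq:main}.

\paragraph{Relation to the original proof.}
No result of \cite{sao} is assumed below.  We keep its lower-bound
argument and its idea of applying \(H\) to SVD-aligned factors.  What
changes is the way those factors are reached, as Table~\ref{tab:compare}
records.  We do not rederive the formulas of \cite{sao} for Gram-matrix
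balancing transforms, because the proof no longer uses them.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of achievability.}
\label{tab:compare}
\begin{tabular}{@{}p{0.21\linewidth}p{0.46\linewidth}p{0.25\linewidth}@{}}
\toprule
Step & Original proof \cite{sao} & This paper\\
\midrule
Minimize the factorization energy
& Matrix geometric mean; for singular Gram matrices, regularization and
continuity of the matrix square root
& Not needed\\[3pt]
Reach the SVD factors
& Directly if \(\rank C=K\); otherwise a minimizing sequence, a convergent
subsequence, equality cases, and a further inner rotation
& Lemma~\ref{lem:elim}, for all ranks\\[3pt]
Flatten without outer rotations
& Spherical concentration, Hoeffding's inequality, union bounds, and a
pessimistic estimator
& The estimator and Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
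\label{sec:background}

The ingredients below have precedents.  Our contribution is the direct
derivation in Section~\ref{sec:elim} and the observation that it makes the
optimization steps in \cite{sao} unnecessary.

\subsection{Product error and the nuclear norm}

The error identity of Section~\ref{sec:model} comes from \cite{qmm,sao},
and its noise model is that of subtractive dither \cite{gray}.  The
inequality \(\nuc{XY}\le\fro X\fro Y\) is standard \cite{srebro}.  We
include the short proofs of the identity and the inequality.

\subsection{Normal forms for a pair of factors}

Splitting the inner space according to which factor uses it is the static
case of Kalman's decomposition of a linear system \cite{kalman}.  The block
form in Lemma~\ref{lem:elim} is a weak version of the product SVD of
Fernando and Hammarling \cite{fernando} and De Moor \cite{demoor}.  That
decomposition also diagonalizes the blocks that do not contribute to the
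product.  De Moor's construction uses eigenvalue problems for products of
Gram matrices and a separate lemma for pairs with zero product.  We send
these blocks to zero, so we need no information about them.

Passing to the boundary of an orbit by diagonal scaling is a standard
device in invariant theory; see \cite{kempf} for its relation to norm
minimization.  The closest statement to the limit in Lemma~\ref{lem:elim}
is in Furman et al.\ \cite[Lemma F.2 and its application]{furman}, who
show that the orbit closure of any factorization contains the balanced SVD
factorization.  They characterize minimal factorizations, show that each
orbit closure contains one, and show that they form a single orbit.  We
avoid these three steps by prescribing the target factor first and
adapting the basis to \(A\) alone.

\subsection{Random signs and flattening}

Random signs followed by a Hadamard transform were used to flatten vectors
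by Ailon and Chazelle \cite{ailon}.  Suresh et al.\ \cite[Lemma 7]{suresh}
bound the expected square of the largest coordinate, and thereby obtain a
quantization loss that is logarithmic in the dimension alone.
Section~\ref{sec:inner} combines that idea with the pessimistic estimator
of \cite[Theorem 7.1]{sao}, an instance of Raghavan's method
\cite{raghavan}.  Our change is to weight the estimator by the energies of
the vectors.

\section{Noise model and error identity}
\label{sec:model}

We first express the error through two statistics of each transformed
factor.  For a matrix \(M\) with \(K\) columns, these are its \emph{energy}
\(\fro M^2\) and its \emph{range sum}
\[
 R(M)=\sum_i\ii{M_{i,:}}^2 .
\]
Throughout, \(r=\rank C\), and \(C=U\Sigma V^\top\) is a thin SVD with
\(\Sigma=\diag(\sigma_1,\dots,\sigma_r)\).  We write
\(\nu=\tr\Sigma=\nuc C\).  Matrix blocks may be empty, and logarithms are
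natural.

\begin{assumption}[Dithered noise]
\label{ass:model}
The computed product is
\(\widehat C=U_L^\top(\tA+E^A)(\tB+E^B)U_R^\top\).  The entries of
\(E^A\) and \(E^B\) form an independent family of centered random
variables, and for fixed \(c_A,c_B>0\),
\[
 \E(E^A_{ik})^2=c_A\ii{\tA_{i,:}}^2,\qquad
 \E(E^B_{kj})^2=c_B\ii{\tB_{:,j}}^2 .
\]
\end{assumption}

\begin{lemma}[Error identity]
\label{lem:identity}
Under Assumption~\ref{ass:model},
\(\E\fro{\widehat C-C}^2=\Elead+\Ebil\), where
\begin{equation}
 \Elead=c_AR(\tA)\fro{\tB}^2+c_BR(\tB^\top)\fro{\tA}^2,
 \qquad
 \Ebil=Kc_Ac_BR(\tA)R(\tB^\top).
 \label{eq:error}
\end{equation}
\end{lemma}

\begin{proof}
Entry \((i,j)\) of \(U_L(\widehat C-C)U_R\) is
\(\sum_k(E^A_{ik}\tB_{kj}+\tA_{ik}E^B_{kj}+E^A_{ik}E^B_{kj})\).  Its
\(3K\) terms are multiples of distinct squarefree monomials in independent
centered variables, so their second moments add.  Summing over \(i,j,k\)
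gives \eqref{eq:error}.
\end{proof}

Both expressions in \eqref{eq:error} are continuous functions of
\((\tA,\tB)\).

\section{The nuclear lower bound}
\label{sec:floor}

The floor follows by comparing range sums with energies, and energies with
the trace of \(\Sigma\).

\begin{theorem}[Nuclear floor]
\label{thm:floor}
Every gauge satisfies \(\Elead\ge F\) and \(\Ebil\ge c_Ac_B\nu^2/K\).
\end{theorem}

\begin{proof}
By Cauchy--Schwarz and the orthonormality of the columns of \(U\) and
\(V\),
\begin{equation}
 \nu=\tr\bigl((U^\top AT)(T^{-1}BV)\bigr)
 \le\fro{U^\top AT}\fro{T^{-1}BV}
 \le\fro{AT}\fro{T^{-1}B}=\fro{\tA}\fro{\tB}.
 \label{eq:cs}
\end{equation}
A maximum is at least an average, so \(R(M)\ge\fro M^2/K\).  Insert this
bound in \eqref{eq:error} and apply \eqref{eq:cs}.
\end{proof}

\section{Balancing by elimination}
\label{sec:elim}

For the upper bound, we would like to replace \(A\) and \(B\) by the SVD
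factors, padded with zeros to inner dimension \(K\):
\[
 X=U\Sigma^{1/2},\qquad Y=\Sigma^{1/2}V^\top,\qquad
 A_0=\begin{bmatrix}X&0\end{bmatrix},\qquad
 B_0=\begin{bmatrix}Y\\0\end{bmatrix}.
\]
A gauge preserves the rank of each factor, so this may be impossible.  The
next lemma does it up to blocks of size \(\eps\).

\begin{lemma}[Elimination]
\label{lem:elim}
Let \(a=\rank A\), and split the inner index into blocks of sizes \(r\),
\(a-r\), and \(K-a\).  There are fixed matrices \(X',Y'\) and, for each
\(\eps>0\), a matrix \(T_\eps\in\GL(K)\) such that
\begin{equation}
 AT_\eps=\begin{bmatrix}X&\eps X'&0\end{bmatrix},
 \qquad
 T_\eps^{-1}B=\begin{bmatrix}Y\\0\\\eps Y'\end{bmatrix}.
 \label{eq:elim}
\end{equation}
In particular, \((AT_\eps,T_\eps^{-1}B)\to(A_0,B_0)\) as
\(\eps\downarrow0\).  If \(r=K\), the two pairs are equal for every
\(\eps\).
\end{lemma}

\begin{proof}
The columns of \(X\) form a basis of \(\im C\subseteq\im A\).  Extend them
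to a basis \([X\ X']\) of \(\im A\).  Let the columns of \(T\) be preimages
under \(A\) of these \(a\) vectors, followed by a basis of \(\ker A\).  As
in the rank--nullity theorem, they form a basis of \(\R^K\), and
\(AT=[X\ X'\ 0]\).  Call the three row blocks of \(T^{-1}B\)
\(Y_1,Y_2,Y'\).  Then
\[
 XY_1+X'Y_2=AB=XY .
\]
The columns of \([X\ X']\) are independent, so \(Y_1=Y\) and \(Y_2=0\).
Now set \(T_\eps=T\diag(I_r,\eps I_{a-r},\eps^{-1}I_{K-a})\).
\end{proof}

In the example of Section~\ref{sec:intro}, one can take \(T=I\).  Since
\(\fro{A_0}^2=\fro{B_0}^2=\nu\), the lemma and \eqref{eq:cs} also give
\(\inf_T\fro{AT}\fro{T^{-1}B}=\nu\).  The original proof starts from this
identity \cite[Lemma 5.1]{sao}; here it is a by-product.

\section{Achievability over the full gauge}
\label{sec:full}

Outer rotations make \(A_0\) and \(B_0\) diagonal.  After an inner rotation
\(H\), every vector to be quantized is then a multiple of a row of \(H\).

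\begin{theorem}[Full-gauge bound]
\label{thm:full}
For all \(A,B\) and every \(H\in\Oo(K)\),
\[
 \inf_{U_L,T,U_R}\Elead\le L_HF .
\]
If \(r=K\), some gauge satisfies \(\Elead\le L_HF\).  In particular, the
infimum is at most \(2F\) for every \(K\).  When a Hadamard matrix of order
\(K\) exists, the infimum equals \(F\), and it is attained if \(r=K\).
\end{theorem}

\begin{proof}
Choose orthogonal matrices \(U_L^\top\) and \(U_R\) whose first \(r\)
columns are \(U\) and \(V\), respectively, and use the gauge
\((U_L,T_\eps H,U_R)\).  By Lemma~\ref{lem:elim},
\[
 \tA\to U_LA_0H=\begin{bmatrix}\Sigma^{1/2}&0\\0&0\end{bmatrix}H,
 \qquad
 \tB^\top\to U_R^\top B_0^\top H
 =\begin{bmatrix}\Sigma^{1/2}&0\\0&0\end{bmatrix}H,
\]
with equality for every \(\eps\) if \(r=K\).  The nonzero rows of either
limit are \(\sqrt{\sigma_k}\,H_{k,:}\) for \(k\le r\).  Each limit
therefore has energy \(\nu\) and range sum at most \(L_H\nu/K\), and
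\eqref{eq:error} gives \(\lim_{\eps\downarrow0}\Elead\le L_HF\).

The DCT-II matrix, with entries
\(\sqrt{(2-\delta_{k0})/K}\,\cos\bigl(\pi k(\ell+\tfrac12)/K\bigr)\) for
\(0\le k,\ell<K\), is orthogonal \cite{strang} and has \(L_H\le2\).  A
normalized Hadamard matrix has \(L_H=1\), which matches
Theorem~\ref{thm:floor}.
\end{proof}

This completes the proof of \eqref{eq:main}.  The construction has two
further consequences.

\begin{remark}[Complete error]
Along the same gauges, \eqref{eq:error} gives
\(\lim\Ebil\le L_H^2c_Ac_B\nu^2/K\), as in \cite[Remark 6.2]{sao}.  At a
Hadamard dimension, the infimum of \(\E\fro{\widehat C-C}^2\) is therefore
\((c_A+c_B+c_Ac_B)\nu^2/K\).
\end{remark}

The original theorem adds that attainment can fail when \(r<K\).  At
Hadamard dimensions we can say exactly when it does.

\begin{corollary}[Attainment]
Suppose that \(C\ne0\) and that a Hadamard matrix of order \(K\) exists.
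Some gauge has \(\Elead=F\) if and only if \(\rank A=\rank B=r\).
\end{corollary}

\begin{proof}
If \(\Elead=F\), then equality holds throughout \eqref{eq:cs}.  As
\(\nu>0\), this forces \(\fro{U^\top AT}=\fro{AT}\), so
\(\im A\subseteq\im U\) and \(\rank A=r\).  The same argument applies to
\(B^\top\).  Conversely, if both ranks equal \(r\), then in
\eqref{eq:elim} the block \(X'\) is empty and \(Y'=ZY\) for some \(Z\).
The matrix
\(T_1\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right]\) takes
\((A,B)\) exactly to \((A_0,B_0)\), and can replace \(T_\eps\) in the
preceding proof.
\end{proof}

\section{Inner-only achievability by deterministic flattening}
\label{sec:inner}

When the row and column indices must stay fixed, we require \(U_L=I\) and
\(U_R=I\).  Lemma~\ref{lem:elim} still applies, but the rows of \(A_0\) and
\(B_0^\top\) may point in arbitrary directions.  The error depends only on
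range sums, so it suffices to flatten these rows on average.  As in
\cite{sao}, operation counts are in exact real arithmetic, with unit-cost
comparisons and elementary functions.

\begin{lemma}[Sign selection]
\label{lem:signs}
Given \(M\in\R^{N\times K}\) and \(H\in\Oo(K)\), a deterministic procedure
finds, in \(O(NK^2)\) operations, signs \(s\in\{\pm1\}^K\) such that
\[
 R(M\diag(s)H)\le\frac{2L_H\log(2K)}{K}\fro M^2 .
\]
\end{lemma}

\begin{proof}
We may assume that \(\fro M=1\).  Write row \(j\) of \(M\) as
\(\sqrt{w_j}\,u_j\), where \(\tw{u_j}=1\) and \(\sum_jw_j=1\), and put
\(\mu^2=L_H/K\).  For \(\lambda>0\) and \(0\le t\le K\), define
\[
 \Psi_t=\sum_{j,k}w_j
 \cosh\Bigl(\lambda\sum_{\ell\le t}s_\ell u_{j\ell}H_{\ell k}\Bigr)
 \prod_{\ell>t}\cosh(\lambda u_{j\ell}H_{\ell k}).
\]
Since \(\cosh(x+y)+\cosh(x-y)=2\cosh x\cosh y\), the two choices of
\(s_t\) give values of \(\Psi_t\) whose mean is \(\Psi_{t-1}\).  For
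\(t=1,\dots,K\), choose the sign that gives the smaller value.  Each step
updates \(NK\) stored sums and products in \(O(NK)\) operations.  Using
\(\cosh x\le e^{x^2/2}\), we obtain
\begin{equation}
 \Psi_K\le\Psi_0\le Ke^{\lambda^2\mu^2/2}.
 \label{eq:potential}
\end{equation}
Let \(p_j=\ii{u_j\diag(s)H}\) and \(p=(\sum_jw_jp_j^2)^{1/2}\), so that
\(p^2=R(M\diag(s)H)\).  The function \(x\mapsto\cosh(\lambda\sqrt x)\) is a
power series with nonnegative coefficients, hence convex on
\([0,\infty)\).  By Jensen's inequality,
\[
 \tfrac12e^{\lambda p}\le\cosh(\lambda p)
 \le\sum_jw_j\cosh(\lambda p_j)\le\Psi_K .
\]
Thus \(\lambda p\le\log(2K)+\lambda^2\mu^2/2\).  The choice
\(\lambda=\sqrt{2\log(2K)}/\mu\) gives \(p^2\le2\mu^2\log(2K)\).
\end{proof}

\begin{theorem}[Inner-only bound]
\label{thm:inner}
For all \(A,B\) and every \(H\in\Oo(K)\),
\[
 F\le\inf_{T\in\GL(K)}\Elead(I,T,I)\le2L_H\log(2K)\,F .
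\]
The upper bound holds in the limit along \(T_\eps\diag(s)H\), for one sign
vector \(s\) computed from \(A_0,B_0\) in \(O((m+n)K^2)\) operations.  The
factor is \(2\log(2K)\) for a Hadamard matrix and at most \(4\log(2K)\) for
the DCT-II.
\end{theorem}

\begin{proof}
Let \(M\) consist of the rows of \(\sqrt{c_A}\,A_0\) and of
\(\sqrt{c_B}\,B_0^\top\), so that \(\fro M^2=(c_A+c_B)\nu\).  Take \(s\)
from Lemma~\ref{lem:signs} and set \(W=\diag(s)H\).  By
Lemma~\ref{lem:elim} and \eqref{eq:error},
\[
 \lim_{\eps\downarrow0}\Elead(I,T_\eps W,I)
 =\nu\bigl(c_AR(A_0W)+c_BR(B_0^\top W)\bigr)
 =\nu R(MW)\le2L_H\log(2K)\,F .
\]
Theorem~\ref{thm:floor} supplies the lower bound.
\end{proof}

Because \(m+n\ge2\), this implies the two-sided bound of
\cite[Corollary 6.4]{sao}, with absolute constant \(4\).

\begin{remark}[Bounds for individual vectors]
The same potential recovers the per-vector guarantees of \cite{sao}.  With
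\(w_j=1/N\), we have \(e^{\lambda p_j}\le2N\Psi_K\) for every \(j\).
Uniformly random signs satisfy \(\E\Psi_K=\Psi_0\).  Markov's inequality
and the choice \(\lambda=\sqrt{2\log(2NK/\delta)}/\mu\) therefore give
\[
 \max_jp_j^2\le\frac{2L_H}{K}\log\frac{2NK}{\delta}
\]
with probability at least \(1-\delta\).  By \eqref{eq:potential}, the
greedy signs achieve this bound with \(\delta=1\), which implies
\cite[Theorem 7.1]{sao}.  Finally, if \(Q\) is Haar distributed and
independent of \(s\), then \(Q\diag(s)H\) is Haar distributed.
Conditioning on \(Q\) and using the DCT-II gives the same probability bound
for Haar rotations, with \(2\) in place of \(L_H\).
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The tightness of the nuclear floor can be proved without first solving an
optimization problem over the inner basis.  In a basis made of preimages
and kernel vectors of \(A\), any factorization consists of the SVD factors
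and two blocks that do not affect the product.  Scaling these blocks away
leaves a pair whose error can be read off directly.  This gives the
characterization of Sao et al.\ for all ranks, and one averaging step then
gives an inner-only factor that depends on \(K\) alone.

\end{document}
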